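# The size of recursive partitions for the explicit constrained linear quadratic regulator

Claude

*Autonomous unpublished manuscript*

*An explicit predictive controller can be computed, and later evaluated, by repeatedly cutting the state space with hyperplanes. For rational data of polynomial length, we determine the worst-case number of cells that this requires, up to a constant factor in the exponent.*

**Abstract**

Consider a strictly convex multi-parametric quadratic program with $n$ parameters, $q$ constraints, $N$ critical regions, and rational data of encoding length $L$. We show that its optimizer is represented exactly by a binary tree of hyperplane tests with $N L^{O(\min\{n,q\})}$ leaves and depth $O(n\log(2n)(\log N+n\log L))$. No non-degeneracy is assumed. Conversely, there are programs with $N=2^n$ for which every such tree has $n^{\Omega(n)}$ leaves. For data of length polynomial in $q$, the smallest tree therefore has $2^{\Theta(q\log q)}$ leaves in the worst case. We also analyze the recursive algorithm of Bemporad, Morari, Dua and Pistikopoulos, whose original complexity estimate is doubly exponential. On non-degenerate programs, with the inequalities of each region processed in their listed order, it examines $2^{\Theta(q^2)}$ cells in the worst case.

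*Keywords:* Predictive control; Piecewise linear controllers; Multi-parametric programming; Point location; Lower bounds

## 1. Introduction

Explicit model predictive control (MPC) replaces on-line optimization by the evaluation of a stored function. Bemporad, Morari, Dua and Pistikopoulos (2002) showed that the constrained linear quadratic regulator is obtained from a multi-parametric quadratic program (mp-QP). With $q$ constraints, its optimizer is affine on each of $N\le 2^q$ polyhedral critical regions.

Their algorithm finds one region, cuts the remaining states along its facets, and recurses. The cuts fragment the regions that are found later. Section 4.4 of their paper bounds the number of cells by $\sum_{k=0}^{2^q-1}k!\,q^k$, and notes that this is a large overestimate. How much fragmentation can occur, and how much is unavoidable when the cuts are chosen freely?

Later solvers enumerate the regions without artificial cuts (Tøndel, Johansen, & Bemporad, 2003a). The question returns on line, however, because the region containing the state is commonly located by a tree of hyperplane tests (Tøndel, Johansen, & Bemporad, 2003b; Fuchs, Jones, & Morari, 2010). These trees are built by optimizing one cut at a time, without a guarantee that they stay small.

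General constructions from computational geometry do have guarantees, but the exponent of $N$ in their size bounds grows at least linearly with the state dimension $n$ (Paterson & Yao, 1990; Meiser, 1993; Ezra, Har-Peled, Kaplan, & Sharir, 2017). Hopkins, Kane, Lovett and Mahajan (2020) obtain nearly optimal expected depth for hyperplane arrangements, but the arrangement of all facets can be much finer than the partition. Jones, Grieder and Raković (2006) exploit the structure of the problem when the cost is linear.

In this paper, we prove three results for rational data of encoding length $L$.

1. Every strictly convex mp-QP has an exact tree with $NL^{O(\min\{n,q\})}$ leaves and depth $O(n\log(2n)(\log N+n\log L))$. The exponent of $N$ is thus one in every dimension. This improves on the general size bounds once $N$ exceeds a fixed power of $L$.
2. For a family with input bounds only and $L=n^{O(1)}$, every exact tree has $NL^{\Omega(n)}$ leaves. In particular, neither size $N^{O(1)}$ nor depth $O(\log N)$ is achievable with constants independent of the dimension.
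3. On non-degenerate programs, the recursive algorithm examines at most $2^{O(q^2)}$ cells. With its own rule for choosing points, and the inequalities taken in their listed order, it can examine $2^{\Omega(q^2)}$.

Section 2 fixes the notation. Section 3 constructs the trees, and Section 4 gives the two worst-case examples. All constants in asymptotic notation are absolute unless stated otherwise.

## 2. Explicit model predictive control

### 2.1. The multi-parametric program

After elimination of the predicted states and completion of squares, the MPC problem takes the form

$$\min_z\ \tfrac12 z'Hz\quad\text{s.t.}\quad Gz\le b(x)\triangleq W+Sx. \tag{1}$$

Here $H\succ0$, $G$ has $q$ rows, and $x$ ranges over a polyhedron $X\subseteq\mathbb R^n$. The data $H,G,W,S$ are rational, of total encoding length $L\ge\max\{2,n,q\}$. We assume that the polyhedron $X_f\subseteq X$ of feasible states is full-dimensional. The optimizer $z(x)$ is continuous on $X_f$ (Bemporad et al., 2002, Theorem 4).

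Let $\mathcal L$ be the range of $[W\ S]$ and let $r=\dim\mathcal L\le\min\{n+1,q\}$. We exclude the trivial case $r=0$.

Put $M=GH^{-1}G'$ and $D=[I\ \ {-M}]$. Collect the slacks and multipliers in $v=(w,\lambda)\in\mathbb R^{2q}$, and let $j\mapsto j^*$ exchange the positions of $w_i$ and $\lambda_i$. Write $g(v)=w'\lambda$, and call $v$ *complementary* if $v\ge0$ and $g(v)=0$. The optimality conditions say that $v$ is complementary, $Dv=b(x)$, and $z=-H^{-1}G'\lambda$.

Since $M\succeq0$, the form $g$ is nonnegative on $\ker D$. Therefore

$$Du=Dv\quad\Longrightarrow\quad\sum_{j=1}^{2q}u_jv_{j^*}\le g(u)+g(v). \tag{2}$$

Let $I$ index linearly independent rows of $G$. Setting $w_i=0$ for $i\in I$ and $\lambda_i=0$ for $i\notin I$ determines a solution $v^I(x)$ of $Dv=b(x)$, linear in $b(x)$. The *critical region* of $I$ is

$$CR_I=\{x\in X: v^I(x)\ge0\}.$$

These regions cover $X_f$, because a multiplier can always be supported on independent rows. We denote by $N\le2^q$ the least number of them that cover $X_f$.

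### 2.2. Search trees

**Definition 1.** A *search tree* for (1) is a finite binary tree of closed full-dimensional polyhedra with root $X_f$. Each internal node is cut into its two children by a hyperplane, and $z(x)$ is affine on each leaf. The *size* of the tree is its number of leaves.

The hyperplanes may have arbitrary real coefficients. A search tree evaluates the controller exactly at every feasible real state.

## 3. Small search trees for multi-parametric quadratic programs

We divide each region into pieces on which the ratios of slacks and multipliers are either nearly constant or very large. Inequality (2) will provide a test that discards a fixed fraction of the pieces and splits very few.

Several ingredients come from elsewhere. Shrinking a box around a majority of the objects is the idea behind the trees of Arya, Mount, Netanyahu, Silverman and Wu (1998). Hierarchies of local norms were used for approximate polytope membership by Arya, da Fonseca and Mount (2017). The grouping of variables by magnitude follows Vavasis and Ye (1996), and measurement against a reference functional appears in Hopkins et al. (2020).

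### 3.1. Local norms

For a positive vector $c\in\mathbb R^{2q}$, define a norm on $\mathbb R^q$ by

$$\|y\|_c=\min\{\max_j|u_j|/c_j:\ Du=y\}.$$

Fix $\Gamma>0$. For complementary $v$ and $0<\tau\le\Gamma$, let $c(v,\tau)$ be the central path point defined by

$$c>0,\qquad Dc=D(v+\tau\mathbf 1),\qquad c_jc_{j^*}=\Gamma\tau\ \text{ for all }j.$$

To see that it exists, write $v+\tau\mathbf1=(\bar w,\bar\lambda)$. Minimize the coercive function

$$\tfrac12(\lambda-\bar\lambda)'M(\lambda-\bar\lambda)+\bar w'\lambda-\Gamma\tau\sum_i\ln\lambda_i$$

over $\lambda>0$, and put $w=\bar w+M(\lambda-\bar\lambda)$. The following estimate is of a standard interior-point type.

**Lemma 1.** *Let $v^0,v$ be complementary with entries at most $\Gamma$, and let $c=c(v^0,\tau)$. If $\|Dv-Dv^0\|_c\le1/2$, then*

$$v+\tau\mathbf1\le9q\,c,\qquad c\le17q\,c(v,\tau/2).$$

**Proof.** Put $\mu=\Gamma\tau$. There is $u$ with $Du=D(v+\tau\mathbf1)$ and $c/2\le u\le3c/2$. We have $g(u)\le9q\mu/4$ and $g(v+\tau\mathbf1)\le2q\mu$. By (2),

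$$\sum_j(v_j+\tau)u_{j^*}\le17q\mu/4.$$

Since $u_{j^*}\ge\mu/(2c_j)$, the first claim follows.

Let $\bar c=c(v,\tau/2)$ and $\bar u=(u+v)/2$. Then $D\bar u=D\bar c$ and $g(\bar c)=q\mu/2$. Also $g(\bar u)\le(9/4+17/4)q\mu/4$. Thus (2) gives $\bar u_j\bar c_{j^*}\le17q\mu/8$. Substituting $\bar u_j\ge c_j/4$ and $\bar c_{j^*}=\mu/(2\bar c_j)$ proves the second claim. □

### 3.2. A separation property

Set

$$\varepsilon=\frac1{100q^2},\qquad\zeta=\frac{\varepsilon}{10^5q^5}.$$

Let $\mathcal H$ be the finite set of primitive integer vectors orthogonal to $q-1$ independent columns of $D$. A *frame* is a list $h_1,\dots,h_r\in\mathcal H$ that is linearly independent as a list of functionals on $\mathcal L$.

Given a frame, call $f\in\mathbb R^r$ a *reading* of $v$ if some $\hat v$ satisfies

$$D\hat v\in\mathcal L,\qquad|\hat v-v|\le\zeta v,\qquad|f_i-h_i'D\hat v|\le\zeta|f_i|\quad(i\le r). \tag{3}$$

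Vector inequalities are componentwise. Relative to a closed axis-parallel box in $\mathbb R^r$, we say that $v$ is *inside* if all its readings lie in the box, *outside* if none does, and *crossing* otherwise.

**Lemma 2.** *Consider a list of $K\ge1$ complementary vectors $v$ with $Dv\in\mathcal L$. There are a frame and a box for which at most $\varepsilon K$ members are crossing, at least $K/5$ are inside, and one of the following holds:*

*(a) at least $K/5$ members are outside;*

*(b) all members that are not outside vanish on a common index set $Z$ that meets every pair $\{j,j^*\}$.*

**Proof.** Choose $\Gamma$ so that all entries of all members are at most $\Gamma/(72qr)$, and let $\delta=1/(8r)$. For a member $v^0$, call $(v^0,\tau)$ *crowded* if at least $K/2$ members satisfy $\|Dv-Dv^0\|_c\le\delta$, where $c=c(v^0,\tau)$. Every pair $(v^0,\Gamma)$ is crowded, since Lemma 1 gives $c_j\ge\Gamma/(9q)$.

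*The frame.* Fix a crowded pair. The unit ball of the dual norm is the polytope $\{h:\sum_jc_j|h'D_j|\le1\}$, where $D_j$ is the $j$th column. Its vertices are positive multiples of vectors in $\mathcal H$. Choose $r$ vertices whose restrictions to $\mathcal L$ have the largest absolute determinant. By Cramer's rule, every other vertex is, on $\mathcal L$, a combination of these with coefficients in $[-1,1]$. Hence

$$\max_i|h_i'y|\le\|y\|_c\le r\max_i|h_i'y|,\qquad y\in\mathcal L. \tag{4}$$

Scaling $h_i$ only scales one coordinate of the readings, so we may work with these vertices.

Let $p(v)=(h_i'Dv)_{i\le r}$, which is itself a reading of $v$. Lemma 1 gives $\|p(v^0)\|_\infty\le9q$. Let $\mathcal B_0$ be the cube with center $p(v^0)$ and half-side $2\delta$. Call a member *near* if it has a reading in $\mathcal B_0$. For the corresponding $\hat v$ in (3),

$$\|D\hat v-Dv^0\|_c\le r\bigl(2\delta+(9q+1)\zeta\bigr)\le1/2.$$

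The vector $\hat v$ is complementary, so $\hat v\le9qc$ by Lemma 1. Using (3) again, every near member satisfies

$$v\le10qc,\qquad\|f-p(v)\|_\infty\le\omega\triangleq25q\zeta\quad\text{for all its readings }f. \tag{5}$$

*The grid.* Divide each side of $\mathcal B_0$ into intervals of length $\ell=\delta/(34qr)$. By averaging, each interval on axis $i$ contains an interior threshold that is within $\omega$ of $p_i(v)$ for at most $2\omega K/\ell\le\varepsilon K/(2r)$ members. Choose one such threshold in each interval. A *grid box* is a box bounded by these thresholds.

By (5), every grid box has at most $\varepsilon K$ crossing members. The largest grid box has at least $K/2$ members inside, because the pair is crowded and $2\delta-\ell\ge\delta+\omega$.

*Descent.* If a grid box has at least $K/5$ members inside and at least $K/5$ outside, then (a) holds. Suppose there is no such box. Then every grid box with at least $K/5$ members inside has at least $K/2$ inside.

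Split such a box at a threshold. One part has at least $(1/2-\varepsilon)K/2\ge K/5$ members inside, and hence at least $K/2$. Repeating this, we reach a box with sides at most $2\ell$ and at least $K/2$ members inside.

Let $v^1$ be one of them. By (4), $\|Dv^1-Dv^0\|_c\le1/4$. Put $\bar c=c(v^1,\tau/2)$. Lemma 1 and (4) show that every member inside this box satisfies

$$\|Dv-Dv^1\|_{\bar c}\le17q\cdot2\ell r=\delta.$$

Thus $(v^1,\tau/2)$ is crowded.

If (a) never occurs, there are crowded pairs with arbitrarily small $\tau$. Take one for which $10q\sqrt{\Gamma\tau}$ is less than every positive entry of every member. The set $Z=\{j:c_j\le\sqrt{\Gamma\tau}\}$ meets every pair $\{j,j^*\}$, and near members vanish on it by (5). The largest grid box then satisfies (b). □

### 3.3. Widely separated scales

A state can be arbitrarily close to the boundary of a region, so the ratios of its variables are unbounded. We now show that the size of a sufficiently large ratio is immaterial.

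An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector in a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign (Rockafellar, 1969).

**Lemma 3.** *Let $U\subseteq\mathbb R^m$ be a subspace. Suppose that the nonzero entries of each elementary vector of $U^\perp$ have absolute ratios at most $\kappa$. Let $u\in U$, $\xi>0$, and $\tilde u_j=s_ju_j$ with $s_j>0$. Assume that whenever $0<|u_j|\le|u_l|$,*

$$|s_l/s_j-1|\le\xi\qquad\text{or}\qquad\max\{|u_j/u_l|,\,|\tilde u_j/\tilde u_l|\}\le\frac{\xi}{m\kappa}.$$

*Then some $\hat u\in U$ satisfies $|\hat u-\tilde u|\le3\xi|\tilde u|$.*

**Proof.** Otherwise, separation gives $\alpha\in U^\perp$ with $\alpha'\tilde u>3\xi\sum_j|\alpha_j\tilde u_j|$. Both sides are additive over the decomposition just quoted, so we may take $\alpha$ elementary. Let $l$ maximize $|u_l|$ on the support of $\alpha$. Then

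$$\alpha'\tilde u=\sum_j\alpha_j(\tilde u_j-s_lu_j).$$

A term satisfying the first alternative is at most $\xi|\alpha_j\tilde u_j|$. A term satisfying the second is at most $2\xi|\alpha_l\tilde u_l|/m$. Summing gives a contradiction. □

For $h_1,\dots,h_k\in\mathcal H$ with $0\le k\le q+1$, define

$$U(h_1,\dots,h_k)=\{(v,f)\in\mathbb R^{2q+k}:Dv\in\mathcal L,\ f_i=h_i'Dv\}.$$

By Cramer's rule, one number $\kappa\ge2$ with $\ln\kappa=L^{O(1)}$ serves in Lemma 3 for all these subspaces. Set

$$\xi=\zeta/7,\qquad\eta=\xi/(8q),\qquad\rho=\ln(q\kappa).$$

Let $a$ be the least multiple of $\eta$ with $a\ge2\rho+1+\ln(3q\kappa/\xi)$, and let $\Delta=(q+1)a$. Then $\Delta/\eta=L^{O(1)}$.

Among the components of the $v^I(x)$ and the functions $h'b(x)$, $h\in\mathcal H$, consider those that are not identically zero. Call a state *generic* if none of them vanishes there. This excludes finitely many hyperplanes.

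**Definition 2.** A *ruler* for a nonempty set $Y$ of generic states is a possibly empty list of functions $\gamma_1,\dots,\gamma_k$ of the form $h'b(x)$, $h\in\mathcal H$, together with positive numbers $\bar\gamma_1=1,\bar\gamma_2,\dots,\bar\gamma_k$. Throughout $Y$, the functions are positive and satisfy

$$\ln\frac{\gamma_i}{\gamma_{i+1}}>\rho,\qquad\left|\ln\frac{\bar\gamma_i}{\bar\gamma_{i+1}}-\min\Bigl\{\ln\frac{\gamma_i}{\gamma_{i+1}},\Delta\Bigr\}\right|\le\eta. \tag{6}$$

A ruler has length at most $r$. Indeed, any $r+1$ of its functionals would be dependent on $\mathcal L$. A minimal dependence is an elementary vector of the corresponding $U^\perp$. The largest function occurring in it would be at most $r\kappa$ times the next, contrary to (6).

**Definition 3.** Given a ruler for $Y$, a *piece* is a nonempty set $P\subseteq Y\cap CR_I$ with the following property. The ruler functions and the nonzero components of $v^I$ have a fixed order $\psi_1\ge\psi_2\ge\cdots$ on $P$, and each *gap* $\ln(\psi_t/\psi_{t+1})$ stays in one of the intervals

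$$[0,\eta),\ [\eta,2\eta),\ \dots,\ [a-\eta,a),\ [a,\infty).$$

Given a frame, put $\varphi_i(x)=h_i'b(x)$. Call $x$ *readable* if for each $i$ some $l$ satisfies $e^{-\rho}\le|\varphi_i(x)|/\gamma_l(x)\le e^\rho$. Using the least such $l$, set

$$f_i(x)=\bar\gamma_l\,\varphi_i(x)/\gamma_l(x). \tag{7}$$

Comparing $f_i(x)$ with a constant is a hyperplane test on $x$.

**Lemma 4.** *Every piece $P$ has a complementary vector $v^P$ with $Dv^P\in\mathcal L$ and with the same support as $v^I(x)$, $x\in P$, such that the following holds. For every frame and every readable $x\in P$, the vector $f(x)$ is a reading of $v^P$.*

**Proof.** Call a gap *wide* if it lies in $[a,\infty)$. The wide gaps divide the list into *clusters*.

Take the values of the gaps at one point $x_P\in P$. Whenever the gaps between two consecutive ruler functions total more than $\Delta$, shorten the wide ones, never below $a$, until the total is $\Delta$. This is possible because there are at most $q+1$ gaps between them.

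Choose positive numbers $\tilde\psi_t$ with the resulting gaps, normalized by $\tilde\gamma_1=1$ if the ruler is nonempty. By (6), $|\ln(\tilde\gamma_l/\bar\gamma_l)|\le q\eta$. Let $\tilde v$ consist of the numbers assigned to the components of $v^I$, with zeros elsewhere.

For readable $x\in P$, consider

$$u=(v^I(x),\varphi(x))\in U(h_1,\dots,h_r),\qquad\tilde u=(\tilde v,f(x)).$$

Assign $\varphi_i$ to the cluster of the ruler function used in (7).

Within a cluster, the logarithms of the factors $s_j=\tilde u_j/u_j$ differ by at most $4q\eta=\xi/2$. Indeed, fewer than $2q$ gaps contribute at most $\eta$ each, and each end contributes at most $q\eta$ more.

Between clusters, the logarithms of the magnitudes differ by at least

$$a-2\rho-2q\eta\ge\ln(3q\kappa/\xi),$$

in the same direction for $u$ and $\tilde u$. Lemma 3 therefore applies, with $m\le3q$. It gives $\hat v$ with

$$D\hat v\in\mathcal L,\qquad|\hat v-\tilde v|\le3\xi\tilde v,\qquad|h_i'D\hat v-f_i(x)|\le3\xi|f_i(x)|.$$

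The same argument at $x_P$, without frame coordinates, gives a vector $v^P$ with $Dv^P\in\mathcal L$ and $|v^P-\tilde v|\le3\xi\tilde v$. It has the required support, and is therefore complementary. Finally, $|\hat v-v^P|\le6\xi\tilde v\le\zeta v^P$, which proves (3). □

### 3.4. Off-line construction

A *stage* consists of a nonempty set $Y$ of generic states, a ruler for $Y$, and a partition of $Y$ into pieces. We use the standard fact that $m$ linear functionals on an $r$-dimensional space have at most $(2m+1)^r$ sign patterns.

The initial stage contains all generic states of $X_f$ and has the empty ruler. Assign each state to one of $N$ covering regions. Within each region, group the states by the signs of

$$v^I_j-e^{t\eta}v^I_l\qquad(j,l\le2q,\ \ t=0,1,\dots,a/\eta).$$

This gives at most $NL^{O(r)}$ pieces.

**Procedure 1** (children of a stage with $K$ pieces).

1. Apply Lemma 2 to the vectors $v^P$, obtaining a frame and a box $\mathcal B$.
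2. The readable states with $f(x)\notin\mathcal B$ form one child, with the same ruler.
3. The readable states with $f(x)\in\mathcal B$ form another, with the same ruler. In case (b) of Lemma 2, this child is *terminal*.
4. For each unreadable state, insert into the ruler the first $|\varphi_i|$ for which (7) is undefined. Group these states by $i$, the sign of $\varphi_i$, its position in the ruler, and the at most two new logarithmic ratios, truncated at $\Delta$ and rounded down to multiples of $\eta$. Each group is an *extension* child. The rounded values supply the new ratios of the $\bar\gamma$'s.
5. Intersect the pieces with each child. In an extension child, split each piece according to the position of the new function in its list and the intervals containing the at most two new gaps.
6. Discard empty pieces and children, and repeat on every non-terminal child.

The new rulers satisfy (6), since the inserted function differs from every ruler function by a factor greater than $e^\rho$. The extension children have at most $L^{O(1)}K$ pieces altogether.

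By Lemmas 2 and 4, the children in steps 2 and 3 have at most $(1+\varepsilon)K$ pieces together. Each of them is terminal or has at most $4K/5$ pieces.

On a terminal stage, every state has a solution $v$ that vanishes on $Z$. Let $J$ be the set of constraints whose slack position belongs to $Z$. Then $G_Jz(x)=b_J(x)$ and $Hz(x)\in\operatorname{range}G_J'$. The stage therefore has the single affine law

$$z(x)=H^{-1}G_J'(G_JH^{-1}G_J')^{+}\,b_J(x), \tag{8}$$

where $+$ denotes the pseudoinverse.

### 3.5. Complexity analysis

**Theorem 1.** *Every mp-QP (1) as in Section 2.1 has a search tree of size at most $NL^{O(r)}$ and depth $O\bigl(r\log(2r)(\log N+r\log L)\bigr)$, where $r\le\min\{n+1,q\}$.*

**Proof.** A chain of stages contains at most $r$ extensions, each multiplying the number of pieces by $L^{O(1)}$. Every other step, except a final one, multiplies it by at most $4/5$. Chains therefore have length $O(\log N+r\log L)$.

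Consider a stage with $K$ pieces. Its descendants without extension lie within $d\le1+\log_{5/4}K$ steps. Together with the stage itself, they contain at most

$$K\sum_{t=0}^d(1+\varepsilon)^t\le\frac2\varepsilon K^{1+5\varepsilon}$$

pieces. Let $T_k$ be the total number of pieces in stages with ruler length $k$. It follows that

$$T_0\le(NL^{O(r)})^{1+5\varepsilon},\qquad T_{k+1}\le L^{O(1)}T_k^{1+5\varepsilon}.$$

Now $(1+5\varepsilon)^{r+1}\le1+1/q$ and $N^{1/q}\le2$. Hence $\sum_kT_k\le NL^{O(r)}$. This also bounds the number of stages.

It remains to implement the steps by hyperplane tests. For each $i$, test the sign of $\varphi_i$. Find by binary search the least $l$ with $|\varphi_i|\ge e^{-\rho}\gamma_l$, if there is one, and test whether $|\varphi_i|\le e^\rho\gamma_l$. Then compare $f_i$ with its two bounds in $\mathcal B$.

A step thus takes $O(r\log(2r))$ tests. An extension takes $O(\log L)$ more, to round the new ratios by binary search. The piece containing $x$ never has to be identified. This gives the stated depth.

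Record these tests in a binary tree. Several leaves can correspond to one terminal stage. However, the tests at any stage come from a fixed list of $L^{O(1)}$ linear functionals of $b(x)\in\mathcal L$. The chain leading to a terminal stage has length $L^{O(1)}$, so it involves $L^{O(1)}$ functionals in all. Distinct leaves have distinct sign patterns on them. Each terminal stage therefore has at most $L^{O(r)}$ leaves.

Finally, omit every test that does not divide its polyhedron into two full-dimensional parts. On each remaining leaf, (8) holds on a dense subset, and hence everywhere by continuity. □

The proof allows dependent active constraints, regions that do not meet facet to facet, and unbounded $X$.

## 4. Worst-case examples

Auxiliary symbols such as $m$, $\varepsilon$ and $\delta$ are redefined in each example.

### 4.1. A regulator for which every search tree is large

Let $n=4m$. Define the positive definite matrix $C_{ij}=(-1)^{i+j}/(i+j)$, $1\le i,j\le n$, and put $M=I+\varepsilon C$. Consider

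$$\min_z\ \tfrac12z'M^{-1}z\quad\text{s.t.}\quad z\le x,\qquad x\in[-1,1]^n. \tag{9}$$

Up to a translation of the state, this is the horizon-one MPC problem for $x(t+1)=2x(t)+u(t)$ with $u\le\mathbf1$. The input and terminal weights are both $M^{-1}$, and $z=u+x$.

Say that the columns $e_i$ and $-Me_i$ of $D$ have *index* $i$. The regions are the cones generated by one column of each index, intersected with the cube. On $CR_I$ the optimizer is $M_{\cdot I}M_{II}^{-1}x_I$. The nonzero columns of this gain are exactly those in $I$, so all gains differ and $N=2^n$.

**Lemma 5.** *There is a rational $\varepsilon>0$ of length $n^{O(1)}$ such that every nonzero linear functional is positive on columns of more than $m$ different indices.*

**Proof.** Let $|J|=m$, and let $h\ne0$ be supported on $J$. We first show that $(Ch)_i<0$ for some $i\notin J$. We have $(Ch)_i=(-1)^i\phi(i)$, where

$$\phi(t)=\sum_{j\in J}\frac{(-1)^jh_j}{t+j}$$

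has at most $m-1$ positive zeros. At least $m$ of the pairs $\{2i-1,2i\}$ avoid $J$. If the claim failed, $\phi$ would vanish in each of the corresponding disjoint closed intervals, which is impossible.

The minimum of $\max_{i\notin J}(-Ch)_i$ over all such $J,h$ with $\|h\|_\infty=1$ is therefore positive. It is the value of a linear program of polynomial length, so it is at least some $\sigma=2^{-n^{O(1)}}\le1$. Put $\varepsilon=\sigma/(2n^2)$.

Suppose the lemma fails. Then there are $h$ with $\|h\|_\infty=1$ and $J$ with $|J|=m$ such that $h_i\le0\le(Mh)_i$ for $i\notin J$. For these $i$,

$$0\le-h_i\le\varepsilon(Ch)_i\le\varepsilon n<1.$$

The part $h_J$ of $h$ supported on $J$ thus has norm one. It satisfies $(Ch_J)_i\ge-\varepsilon n^2>-\sigma$ for all $i\notin J$, contradicting the choice of $\sigma$. □

The fan of (9) has only $3^n$ faces. Counting faces, in the manner of Yao and Rivest (1980), therefore gives only a linear bound on the depth. We count ordered sequences of columns instead.

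**Theorem 2.** *For $n$ divisible by four and $\varepsilon$ as in Lemma 5, problem (9) has $q=n$, $N=2^n$ and $L=n^{O(1)}$. Every search tree for it has at least $(n/87)^{n/8}$ leaves.*

**Proof.** Let the tree have $\Lambda$ leaves. At each internal node, call a child with the smaller number of leaves *light*, breaking ties arbitrarily. Any path enters at most $\log_2\Lambda$ light children.

Take columns $d_1,\dots,d_k$ with distinct indices, where $0\le k\le m$. Follow the point $x(t)=\sum_{i\le k}t^id_i$ down the tree for small $t>0$. If a cut does not contain the linear span of $d_1,\dots,d_k$, then $x(t)$ is strictly on one fixed side of it for all small $t$.

The point $x(t)$ belongs to two regions with different gains, so it is interior to no leaf. The descent must therefore meet a first node $\nu_k$ whose cut $\Pi_k$ contains this span. Appending further columns does not change the descent to $\nu_k$.

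For $k=0,\dots,m-1$, choose $d_{k+1}$ with an unused index and strictly on the light side of $\Pi_k$. Lemma 5 leaves at least $m-k$ choices, so there are at least $m!$ sequences. For each sequence, the path to $\nu_m$ enters the light children of $\nu_0,\dots,\nu_{m-1}$.

The tuple $(\nu_0,\dots,\nu_m)$ is consequently determined by $\nu_m$ and a subset of the light steps on its path. There are at most $\Lambda\cdot2^{\log_2\Lambda}=\Lambda^2$ tuples.

Fix a tuple. Then $d_{k+1}$ belongs to the set of columns that are not in $\Pi_k$ but are in all of $\Pi_{k+1},\dots,\Pi_m$. These $m$ sets are disjoint, and there are $8m$ columns. The product of their sizes is thus at most $8^m$. Hence $8^m\Lambda^2\ge m!\ge(m/e)^m$, which gives

$$\Lambda\ge\bigl(n/(32e)\bigr)^{n/8}\ge(n/87)^{n/8}.\qquad\square$$

For this family, every tree has size $NL^{\Omega(n)}=N^{\Omega(\log\log N)}$ and depth $\Omega(\log N\log\log N)$. In particular, the exponent $O(r)$ in Theorem 1 cannot be replaced by $o(r)$.

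### 4.2. A program on which the recursive algorithm is slow

Algorithm 1 of Bemporad et al. (2002) processes a polyhedron $Y$, initially $X$, as follows. It finds a largest ball in $Y$ with feasible center, and exits if there is no such ball of positive radius. Otherwise we say that $Y$ is *examined*. The algorithm builds the critical region at the center and removes the inequalities that are redundant in $X$. For each remaining inequality, it recurses on the part of $Y$ that violates this inequality and satisfies the earlier ones.

We count the examined cells, before any final merging. We call (1) *non-degenerate* if the active rows of $G$ are independent at every feasible state.

The algorithm does not prescribe an order for the inequalities. By the *listed order* we mean that of equations (19) and (20) in the original paper: primal inequalities first and multiplier inequalities second, each in the order of the constraints.

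**Theorem 3.** *(i) On a non-degenerate mp-QP with $\tilde N\le2^q$ optimal active sets, the recursive algorithm examines at most $2(q\tilde N+1)^{\min\{n,q\}}$ cells, for any order of the inequalities.*

*(ii) For all $n\ge2$ and $k\ge1$, there is a non-degenerate mp-QP with $q=n+2k+1$, $\tilde N\le2^{k+n+1}$ and $L=q^{O(1)}$ on which, in the listed order, it examines at least $2^{kn}/n$ cells.*

**Proof.** (i) All cuts lie on at most $q\tilde N$ hyperplanes, whose normals belong to the row space of $S$. Their arrangement has at most $(q\tilde N+1)^{\min\{n,q\}}$ full-dimensional cells in $X$. Up to boundaries, every examined set is a union of these cells.

Any two examined sets are nested or have disjoint interiors. They are distinct, since the interior of a child omits the center chosen in its parent. Such a family has at most twice as many members as there are cells.

(ii) Let $m=2^k$, $\varepsilon=1/(300nm^3)$ and $\beta=1/(100m)$. For $(\theta,p)\in[0,1]\times[0,1]^{n-1}$, consider

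$$\begin{aligned}
\min_{u,y}\quad&(1-2\theta)y_0-\sum_{l=1}^k4^{-l}y_l+\frac\varepsilon2\Bigl[\sum_{l=0}^ky_l^2+\sum_{i=1}^{n-1}(u_i+y_0-p_i)^2\Bigr]\\
\text{s.t.}\quad&u\ge0,\quad0\le y_0\le1,\quad y_l\le2y_{l-1},\quad y_l\le2-2y_{l-1}\quad(1\le l\le k).
\end{aligned} \tag{10}$$

The constraints $u\ge0$ are numbered first. Completing squares gives the form (1), with a right-hand side $b(\theta,p)$.

We now change the parameters. With $\delta=1/(10m)$, let

$$X=\{\tfrac12\le x_0\le1,\ \ 0\le x_i\le\delta x_0\ \ (1\le i<n)\},\qquad\theta=2-\frac1{x_0},\qquad p_i=\frac{x_i}{\delta x_0}.$$

The example is the mp-QP on $X$ with right-hand side $x_0b(\theta,p)$, which is affine in $x$. The factor $x_0>0$ only scales each $v^I$. We may therefore describe all regions and cuts in the coordinates $(\theta,p)$.

*Reduction to one variable.* Let $T(y)=\min\{2y,2-2y\}$. For feasible $y$, put $\sigma_l=T(y_{l-1})-y_l\ge0$ and $e_l=T^l(y_0)-y_l$. Since $T$ is 2-Lipschitz, $|e_l-\sigma_l|\le\sum_{i<l}2^{l-i}\sigma_i$. Hence

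$$\sum_l4^{-l}e_l\ge m^{-2}\sum_l\sigma_l,\qquad\sum_l|e_l|\le m\sum_l\sigma_l.$$

Replacing every $y_l$ by $T^l(y_0)\in[0,1]$ lowers the cost by at least $(m^{-2}-\varepsilon m)\sum_l\sigma_l$. At the optimum, therefore, $y_l=T^l(\alpha)$ with $\alpha=y_0$. Also $u_i=\max\{p_i-\alpha,0\}$.

The function $F(\alpha)=\alpha-\sum_{l=1}^k4^{-l}T^l(\alpha)$ is the piecewise linear interpolant of $\alpha^2$ at the multiples of $1/m$ (Yarotsky, 2017, proof of Proposition 2). On $[j/m,(j+1)/m]$ its slope is $2\theta_j$, where $\theta_j=(j+\frac12)/m$. On that interval, $R(\alpha)=\frac12\sum_{l=0}^kT^l(\alpha)^2$ is quadratic, with $|R'|\le2m$ and $0\le R''\le2m^2$. The optimal $\alpha$ minimizes

$$F(\alpha)-2\theta\alpha+\varepsilon R(\alpha)+\tfrac\varepsilon2\sum_i\max\{\alpha-p_i,0\}^2,$$

which is convex, being a partial minimum of (10).

*The regions.* Let $J$ index the active constraints $u_i\ge0$, and put $\vartheta=\theta-\frac\varepsilon2\sum_{i\in J}(\alpha-p_i)$. Say that a cut has *level $j$* if its intersection with the parameter cube lies in $|\theta-\theta_j|\le\beta$. There are two kinds of regions.

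- A *vertex region $j$* has $\alpha=j/m$. Exactly $k+1$ constraints on $y$ are active, and they determine $y$. Its first nontrivial inequalities compare each $p_i$ with $j/m$. They are followed by the multiplier inequalities for $y$, which involve only $\vartheta$. These reduce to the one-sided optimality conditions
$$\theta_{j-1}+\tfrac\varepsilon2R'_-(j/m)\le\vartheta\le\theta_j+\tfrac\varepsilon2R'_+(j/m),$$
with one condition absent if $j=0$ or $j=m$. The two cuts have levels $j-1$ and $j$.

- An *edge region $j$* arises from $j/m<\alpha<(j+1)/m$. One constraint is active for each $y_l$, $l\ge1$. The affine function $\alpha(\theta,p)$ solves $\vartheta=\theta_j+\frac\varepsilon2R'(\alpha)$, with $R'$ extended affinely. The slacks and multipliers for $y$ depend only on $\alpha$. Every irredundant cut thus equates $\alpha$ with some $p_i$ or with a constant in $[0,1]$. On such a cut, and on the region itself,
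$$|\theta-\theta_j|\le\tfrac\varepsilon2(2m+2m^2+n)\le\beta.$$

In both cases the active rows are independent. Moreover, $\tilde N\le(2m+1)2^{n-1}\le2^{k+n+1}$.

*The recursion.* Fix $1\le j\le m$ and the center $\bar p$ of a cube of the grid with mesh $1/m$. Follow the cells $Y$ containing $\pi=(j/m,\bar p)$. We claim that each has an integer $t\ge j$ and a grid box $\mathcal B$ such that, within the parameter cube and up to boundaries,

$$\{\theta<\theta_t-\beta\}\times\mathcal B\ \subseteq\ Y\ \subseteq\ \{\theta\le\theta_t+\beta\}\times\mathcal B, \tag{11}$$

and $\mathcal B$ lies on one side of each hyperplane $p_i=l/m$ with $l>t$. Initially this holds with $t=m$.

In the $x$-coordinates, the condition $p\in\mathcal B$ defines a cone. By homogeneity, its largest ball centered at height $x_0$ has radius $\varrho x_0$ for some $0<\varrho\le\delta/2$. Take the height where $\theta=(t-\frac14)/m$. On this ball, $\theta$ differs from its central value by at most $2\delta$, so the ball lies in the closure of $Y$. The center selected by the algorithm must therefore have $\theta\ge(t-\frac14)/m$.

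The selected region is consequently a vertex region $t$ or $t+1$, or an edge region $t$. Its grid cuts and its cuts of level at least $t$ preserve the claim, with the same $t$. The only other possible cut is the level $t-1$ cut of a vertex region $t$, which comes after all the cuts $p_i=t/m$.

Suppose that $\pi$ reaches this cut. If $t>j$, it violates the inequality, and the claim holds in the child with $t-1$. If $t=j$, then $\pi$ lies in the selected region. This proves the claim.

The point $\pi$ belongs to no region other than a vertex region $j$. Its descent, which is finite by (i), thus ends with $t=j$. The part of the last cell lying in its selected region is on one side of every hyperplane $p_i=l/m$, $l\ge j$. These hyperplanes define $(m-j+1)^{n-1}$ boxes. Different boxes, or different values of $j$, give different examined cells. Their number is at least

$$\sum_{j=1}^m(m-j+1)^{n-1}\ge m^n/n.\qquad\square$$

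For fixed $n$, the example gives at least $(\tilde N/2^{n+1})^n/n$ cells. The exponent $n$ in part (i) is therefore sharp.

**Corollary 1.** *Fix a sufficiently large constant $C_0$, and consider mp-QPs with $q$ constraints and $L\le q^{C_0}$. The worst-case size of a smallest search tree is $2^{\Theta(q\log q)}$, with constants depending on $C_0$. On non-degenerate problems, and in the listed order, the recursive algorithm examines $2^{\Theta(q^2)}$ cells in the worst case.*

**Proof.** The first statement follows from Theorems 1 and 2, adding up to three constraints $0\le1$ to (9). For the second, apply Theorem 3 with $k=\lfloor q/4\rfloor$ and $n=q-2k-1$. □

## 5. Conclusions

For non-degenerate programs, the doubly exponential estimate for the original explicit MPC algorithm can be lowered to $2^{O(q^2)}$, and no further for the listed order. With freely chosen cuts and data of polynomial length, the worst case drops to $2^{\Theta(q\log q)}$. It cannot drop to $2^{O(q)}$, the order of the number of critical regions. For a given program, the necessary overhead per region is at most $L^{O(\min\{n,q\})}$.

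Theorem 1 is an existence result in exact arithmetic. We have not bounded the off-line running time, and the constants are not optimized for practical use. The lower bounds concern the whole optimizer, which determines and is determined by the applied input when the horizon is one. Whether the factor $r\log(2r)$ can be removed from the depth remains open.
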